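# A trade-off between storage and data for the extraction of large consistent subsystems by cyclic scanning and an application to optical flow segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy methods for piecewise linear modeling repeatedly look for a large set of linear equations that can be satisfied within a positive tolerance. Relaxation procedures attempt this with almost no storage, by cycling through the equations in random order. We study the worst-case limits of every procedure of this kind. Suppose that a fraction $\alpha$ of $p$ equations in $n\ge2$ unknowns can be satisfied, where $n$ is fixed, $\alpha\to0$ and $p\ge\alpha^{-1-\Omega(1)}$. A procedure that keeps $s$ bits and makes $C$ cycles in one random order needs
$$p\,C^{n+1}s^n\ge\alpha^{-(n+1)+o(1)}$$
to satisfy even a constant multiple of $\alpha p$ equations. For $C=\alpha^{-o(1)}$ and coefficients of logarithmic length, a subdivision algorithm attains this trade-off up to a factor $\alpha^{-o(1)}$. If the order is redrawn in every cycle, as in the thermal relaxation method of Amaldi and Mattavelli, we prove $p\,(Cs)^{3n+3}\ge\alpha^{-(n+1)+o(1)}$. Both lower bounds apply, with $n=3$, to the extraction of an affine motion from scattered flow vectors.

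## 1 Introduction

When a scene contains many moving objects, each motion explains only a small part of the measurements. To estimate one of them, one must find a consistent subsystem of a linear system in which nearly all equations act as outliers. Amaldi and Mattavelli [1] based a general approach to piecewise linear modeling on this observation. They partition a system into few consistent subsystems, a problem called MIN PCS, by extracting one large subsystem after another.

The extraction step is NP-hard to approximate when the number of unknowns is unbounded [2]. In image analysis that number is small, and the difficulty comes instead from the small fraction $\alpha$ of equations that belong to a submodel. The Hough transform [3] deals with it by storing a large array of counters. Random sample consensus (RANSAC) [4] stores little, but tries about $\alpha^{-n}$ candidates. The thermal relaxation procedure of [1] was proposed to keep both costs low. It stores essentially one estimate and improves it during a moderate number of cycles through the data. The experiments in [1] indicate that fewer cycles are needed when each submodel has more data points.

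This raises the question of how much data a procedure with little storage and few cycles must have. The strongest answer we know of comes from the needle problem for data streams [5, 6], which corresponds to a single unknown. It gives $pCs=\Omega(\alpha^{-2})$, and so imposes no restriction once $p$ exceeds $\alpha^{-2}$.

In this paper we show that, for a fixed $n\ge2$, a positive tolerance and few cycles in one random order, the worst-case trade-off is $ps^n=\alpha^{-(n+1)+o(1)}$. Section 2 defines the model. Section 3 states the lower bound and extends it, with larger powers of $C$ and $s$, to procedures that redraw the order in every cycle. Section 4 describes the matching algorithm. Section 5 compares the results with earlier work, Section 6 applies them to motion analysis, and Section 7 lists what remains open. The proofs are in the Appendix.

## 2 Subsystem extraction and scanning procedures

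An equation is a pair $z=(\mathbf a,b)$, where $\mathbf a\in\mathbf R^n$ is a row vector. A vector $\mathbf x$ *fits* it if $|\mathbf a\mathbf x-b|\le\varepsilon$. Rescaling $b$ and $\mathbf x$ changes the tolerance $\varepsilon>0$ at will, so we take $\varepsilon=1$.

A list of $p$ equations is *admissible* if some vector fits at least $\alpha p$ of them and every coefficient is a fraction whose numerator and denominator are at most $\alpha^{-4}$ in absolute value. An equation then occupies $O(\log(1/\alpha))$ bits. For a ratio $\rho>1$ we consider the following task.

> EXTRACTION: Given an admissible system of $p$ equations, find a vector that fits at least $\alpha p/\rho$ of them.

An *$(s,C)$-procedure* has a state in $\{0,1\}^s$ and makes $C$ cycles through the system, reading one equation at a time. Its next state is an arbitrary function of its current state, the equation and the time. Its output is an arbitrary function of its last state. These functions may depend on $n,p,\alpha$ and on a random string. Neither that string nor the computation within a step is charged.

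We distinguish two modes of scanning. In *fixed order*, one uniformly random permutation of the equations is used in all cycles. In *reshuffled order*, an independent one is used in each cycle.

The thermal procedure [1, Algorithm 2] scans in reshuffled order. It keeps an estimate and a few scalars, so $s$ is a constant multiple of its word length. Its temperature schedule uses the average violation, which takes one additional cycle per update. Any evaluation of an estimate on the whole system likewise counts as a cycle.

Throughout the paper we fix an integer $n\ge2$ and constants $\rho>1$, $0<\eta\le1$ and $0<\delta<1$. "Sufficiently small" refers to a threshold that depends only on these four numbers.

## 3 Worst-case complexity of extraction

### 3.1 Fixed order

**Theorem 1** *Let $\alpha$ be sufficiently small, and suppose that*
$$p\ge\alpha^{-1-\eta}\qquad\text{and}\qquad p\,C^{n+1}s^n\le\alpha^{-(n+1)+\eta}.$$
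*For every $(s,C)$-procedure in fixed order there is an admissible system on which it solves* EXTRACTION *with probability at most $\delta$. The rows of this system have the form $\mathbf a=(1,\mathbf t)$ with $\mathbf t\in[0,1]^{n-1}$.*

The hard systems contain one affine submodel in a nearly uniform background. The background is adjusted near the submodel so that low moments of the residual reveal nothing. This way of hiding a signal is familiar from statistical query lower bounds [7].

We then follow the likelihood of each candidate solution given the states of the procedure, and discard a candidate when its likelihood becomes large. Truncation and high moments of this kind are due to Raz [8] and to Garg, Raz and Tal [9]. Two further ingredients give the sharp exponents.

First, likelihoods are tested on a family of intervals of the input whose total length is barely more than $p$. The probability of discarding the true solution is bounded in proportion to the length of the interval. Second, a procedure can store some equations outright, and these affect a large set of candidates. A determinant argument shows that, apart from nearly dependent equations, this helps only near the intersections of $n$ stored equations. This is the source of the factor $s^n$.

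### 3.2 Reshuffled order

**Theorem 2** *Let $\alpha$ be sufficiently small, and suppose that*
$$p\ge\alpha^{-1-\eta}\qquad\text{and}\qquad p\,(Cs)^{3n+3}\le\alpha^{-(n+1)+\eta}.$$
*Then the conclusion of Theorem 1 holds for every $(s,C)$-procedure in reshuffled order.*

An argument based on intervals does not apply directly, since an interval of one cycle is scattered over the next. We use instead a simulation that is valid for any kind of data.

**Proposition 3** *For every $(s,C)$-procedure in reshuffled order on $p\ge2$ items there is an $(s,C')$-procedure in fixed order, with $C'=O(C^3s^2\log^2p)$, such that on every input the two output distributions are within total variation distance $\delta$. The implied constant depends only on $\delta$.*

Theorem 2 follows at once. Apply the proposition with $\delta/2$. Then
$$p\,C'^{\,n+1}s^n=O\big(p\,C^{3n+3}s^{3n+2}\log^{2n+2}p\big)\le\alpha^{-(n+1)+\eta/2},$$
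and Theorem 1 applies with $\eta/2$ and $\delta/2$.

For example, let $p=\alpha^{-\gamma}$ with $1<\gamma<n+1$. With words of length $\alpha^{-o(1)}$, thermal relaxation needs at least $\alpha^{-(n+1-\gamma)/(3n+3)+o(1)}$ cycles in the worst case to achieve any constant ratio. No change of update rule, starting point or annealing schedule avoids this.

## 4 A subdivision algorithm

An equation *crosses* a relatively open simplex if one of the hyperplanes $\mathbf a\mathbf x=b\pm1$ meets the simplex without containing it. An equation that does not cross a simplex is fitted either everywhere or nowhere on it. Such equations can be counted and need not be stored.

The algorithm subdivides parameter space until few equations cross each part. The subdivision by random samples is Clarkson's [10], and related methods were used for multi-pass computation by Chan and Chen [11]. Put
$$\lambda=\log(1/\alpha),\qquad \sigma=\min\{s,1/\alpha\}\,\alpha^{\eta/(2n)},\qquad d=\lceil2n/\eta\rceil,\qquad r=(\sigma\alpha)^{-1/d}.$$
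A *window* is a sequence of consecutive equations within one cycle. If the next window does not fit in the current cycle, a new cycle is started.

**Algorithm 4**

**Initialization:** Take an open simplex $\Sigma_0$ that contains an optimal vector of every admissible system, and call Explore$(\Sigma_0,0)$.

Explore$(\Sigma,j)$:

- **if** $j<d$ **then**
  - Read a window of length $\lceil\lambda^2r^{j+1}\rceil$ and store the equations that cross $\Sigma$.
  - Partition $\Sigma$ into relatively open simplices that no stored equation crosses.
  - Call Explore$(\Sigma',j+1)$ for each part $\Sigma'$ in turn.
- **else**
  - Read a window of length $\lceil\lambda^2/\alpha\rceil$. Store the equations that cross $\Sigma$ and count those fitted everywhere on $\Sigma$.
  - Find a vector in the closure of $\Sigma$ that fits the most stored equations. Its *score* is that number plus the count.

**return** the vector with the highest score.

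**Theorem 5** *Let $\alpha$ be sufficiently small, and suppose that*
$$p\ge\alpha^{-1-\eta},\qquad s\ge\alpha^{-\eta},\qquad p\,C\,s^n\ge\alpha^{-(n+1)-\eta}.$$
*In either order, Algorithm 4 can be run as an $(s,C)$-procedure. On every admissible system, with probability at least $1-\delta$, its output fits at least $1/\rho$ times the maximum possible number of equations.*

Let again $p=\alpha^{-\gamma}$ with $1<\gamma<n+1$, and allow $\alpha^{-o(1)}$ cycles in fixed order. By Theorems 1 and 5, the least storage that suffices for EXTRACTION is
$$s=\alpha^{-(n+1-\gamma)/n+o(1)}.$$
The exponent is the same for every constant ratio $\rho>1$, and one cycle attains it. Theorem 5 also shows that the exponent $n+1$ of $1/\alpha$ in Theorem 2 cannot be increased.

## 5 Comparison with some alternative approaches

### 5.1 Robust regression

RANSAC [4] tries about $\alpha^{-n}$ candidates, and checking one takes about $1/\alpha$ equations. The product is the threshold $\alpha^{-(n+1)}$ found above. Thus, in the worst case, a procedure with subpolynomial storage and subpolynomially many cycles needs as much data as this blind search.

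Robust estimators can be computed on a stream by keeping a representative sample [12]. Memory lower bounds for regression are known when the dimension grows [13, 14]. They concern storage of order $n^2$ and do not describe the dependence on $\alpha$ in fixed dimension.

### 5.2 Hough transform

On our hard systems the accumulator has order $\alpha^{-n}$ cells. Filling $s$ cells at a time, with one window for each group, uses about $\alpha^{-(n+1)}/s$ equations. Algorithm 4 gains a further factor $s^{n-1}$ by storing equations in place of counters. Recursive subdivision has also been used to reduce the running time of voting [15].

### 5.3 Lower bounds for data streams

In the needle problem, one value has frequency $\alpha$ in an otherwise uniform stream. Reading each value $b$ as an equation $x_1=b$ gives the bound $pCs=\Omega(\alpha^{-2})$ of [6], which sharpens [5]. Its dependence on $C$ is better than ours. For $C=\alpha^{-o(1)}$, Theorem 1 improves the resulting bound on $p$ by a factor $(\alpha s)^{-(n-1)}\alpha^{o(1)}$. Other planted structures, such as bicliques and sparse signals, are treated in [16].

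The method of [8, 9] was extended to two passes in [17], to constantly many in [18] and further in [19]. The last paper also deletes mass whose likelihood ratio to a reference distribution is large. From this literature we take the idea of following several passes in parallel. Those results concern parity learning and related discrete problems, read in the same order in every pass. The use of hypercontractivity in Proposition 3 is in the spirit of the hidden matching bound of [20].

## 6 An application to 2-D motion analysis

In the formulation of [1], a flow vector $(V_x,V_y)$ at the image point $(x,y)$ agrees with an affine motion $(w_1,\dots,w_6)$ if
$$|w_1+w_2x+w_3y-V_x|\le1\qquad\text{and}\qquad|w_4+w_5x+w_6y-V_y|\le1,$$
where velocities are measured in units of the tolerance.

**Corollary 6** *Let $\alpha$ be sufficiently small and $p\ge\alpha^{-1-\eta}$. Consider lists of $p$ flow vectors at arbitrary points of the unit square. Suppose that, whenever some affine motion agrees with $\alpha p$ of them, an $(s,C)$-procedure finds one that agrees with $\alpha p/\rho$ of them with probability greater than $\delta$. Then $pC^4s^3>\alpha^{-4+\eta}$ in fixed order, and $p(Cs)^{12}>\alpha^{-4+\eta}$ in reshuffled order.*

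To see this, apply Theorems 1 and 2 with $n=3$, and read the equation $((1,x,y),b)$ as the flow vector $(b,0)$ at $(x,y)$.

The corollary concerns small components without spatial coherence. It is compatible with the good results reported in [1] for scenes with three to five components. It shows that those results cannot extend to arbitrary fields with small components unless the data, the storage or the number of cycles grows as stated.

## 7 Concluding remarks

We have determined the exponents of the trade-off between storage and data for extracting a large consistent subsystem, in fixed dimension and with few cycles in fixed order. For subpolynomial storage, redrawing the order does not change the exponent of the amount of data required.

Several questions remain. The bounds do not match when $C$ is a power of $1/\alpha$, nor in reshuffled order when $s$ is such a power. The lower bounds use a positive tolerance and a constant ratio, and we have not proved them for exact equations. Finally, they concern the extraction step of the greedy strategy, and do not bound the size of the partitions obtainable by other strategies.

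## Appendix

### Proof of theorem 1

Implied constants depend only on $n,\rho,\eta$. All $o(1)$ terms are uniform in $p,s,C$ and in the procedure.

**The hard systems.** Set
$$k=\lceil12\rho/\alpha\rceil,\qquad\beta=52n\rho,\qquad w=n^2\beta,\qquad R=\beta+2,\qquad D=16n\beta.$$
Let $q$ be the orthogonal projection of $\beta\mathbf 1_{[-1/2,1/2]}$ onto the polynomials of degree less than $n$ in $L^2[-w,w]$. The Legendre polynomials are bounded by 1 on $[-1,1]$, so on $[-w,w]$
$$|q|\le\beta\sum_{j<n}\frac{2j+1}{2w}=\frac12.$$
Define $\psi=\beta\mathbf 1_{[-1/2,1/2]}-q\mathbf 1_{[-w,w]}$. Then
$$\tfrac12\le1+\psi\le R,\qquad\int u^j\psi(u)\,du=0\quad(0\le j<n).\tag{1}$$
Moreover, $1+\psi$ is at least $\beta$ on $[-1/2,1/2]$ and at most $3/2$ elsewhere.

Let $P_0$ be the following distribution of equations. The row is $\mathbf a=(1,\mathbf t)$ with $\mathbf t$ uniform in $[0,1]^{n-1}$. Independently, $b$ is uniform in $[-w,nk+w]$, an interval of length $H\le2nk$. For $\mathbf x\in Q=[0,k]^n$ put
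$$g_{\mathbf x}(z)=\psi(b-\mathbf a\mathbf x),$$
and let $P_{\mathbf x}$ have density $1+g_{\mathbf x}$ with respect to $P_0$. By (1) this is a probability distribution. We use the same symbols for sequences of independent equations. Note that $g_{\mathbf x}(z)=0$ unless $\mathbf x$ lies in the slab
$$h(z)=\{\mathbf x:|b-\mathbf a\mathbf x|\le w\}.$$

To *round* an equation, round each coefficient down to a multiple of $k^{-2}$. This changes its residual at any point of $Q$ by at most $1/2$.

**Lemma 7** *Let $\mathbf x\in Q$. Draw $p$ equations from $P_{\mathbf x}$ and round them. With probability $1-o(1)$, the system is admissible and every $\mathbf y$ that fits at least $\alpha p/\rho$ equations satisfies $\|\mathbf y-\mathbf x\|_\infty<D$.*

*Proof.* Numerators and denominators are $O(k^3)$. The vector $\mathbf x$ fits a rounded equation with probability at least $\beta/H\ge2\alpha$. Admissibility follows from Chernoff's bound.

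Let $\mathbf e=\mathbf y-\mathbf x$ satisfy $\|\mathbf e\|_\infty\ge D$, and let $\tilde{\mathbf a}$ be the rounded row. If $|e_j|\ge D/(2n)$ for some $j\ge2$, conditioning on the other coordinates of the row gives
$$\Pr\big(|\tilde{\mathbf a}\mathbf e|\le2\big)\le8n/D+k^{-2}\le1/\beta.$$
Otherwise $|\tilde{\mathbf a}\mathbf e|\ge D/2$, and this probability is zero.

Given $\mathbf t$, the values of $b$ for which $\mathbf y$ fits the rounded equation form a set of length at most 3. If $|\tilde{\mathbf a}\mathbf e|>2$, then $\mathbf x$ fits none of these rounded equations, so $1+g_{\mathbf x}\le3/2$ on that set. In any case $1+g_{\mathbf x}\le\beta+3/2$. Hence $\mathbf y$ fits with probability at most $(3/H)(3/2+1)\le\alpha/(3\rho)$.

There are $k^{O(1)}$ possible rounded equations, and the arrangement of their boundary hyperplanes has $k^{O(1)}$ faces. So only $k^{O(1)}$ different sets of equations arise as $\mathbf y$ varies. For each set arising from a distant $\mathbf y$, the probability of receiving $\alpha p/\rho$ draws is $e^{-\Omega(\alpha p)}$. Since $\alpha p\ge\alpha^{-\eta}$, a union bound finishes the proof. ∎

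Now draw $\mathbf x$ uniformly from $Q$ and $z_1,\dots,z_p$ from $P_{\mathbf x}$. A random permutation does not change this distribution. Fix the random string of the procedure and include the rounding in its transitions. By Lemma 7, it suffices to prove the following statement.

> (∗) If $pC^{n+1}s^n\le k^{n+1-\eta}$, a deterministic procedure that reads $z_1,\dots,z_p$ in this order $C$ times returns a vector within distance $D$ of $\mathbf x$ with probability $o(1)$.

**Two estimates.** The first uses the vanishing moments of $\psi$.

**Lemma 8** *For every $f\in L^2(Q)$,*
$$E_0\Big(\int_Qf(\mathbf x)g_{\mathbf x}(z)\,d\mathbf x\Big)^2=O\big(\|f\|_2^2/k\big).$$

*Proof.* For fixed $\mathbf t$, the inner integral is a function of $b$ with Fourier transform $\hat\psi(\omega)\hat f(\omega,\omega\mathbf t)$. By Plancherel's theorem the expectation equals
$$\frac1H\int_{[0,1]^{n-1}}\int_{\mathbf R}|\hat\psi(\omega)|^2\,|\hat f(\omega,\omega\mathbf t)|^2\,d\omega\,d\mathbf t.$$
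By (1), $|\hat\psi(\omega)|^2=O(\min\{1,|\omega|^{2n}\})=O(|\omega|^{n-1})$. The map $(\omega,\mathbf t)\mapsto(\omega,\omega\mathbf t)$ is injective for $\omega\ne0$ and has Jacobian $|\omega|^{n-1}$. Changing variables and applying Plancherel's theorem again gives the bound. ∎

The second estimate says that no slab covers much of a large set, once a small convex set of directions is excluded at each point. Its stopping argument is the determinant doubling used for linear bandits [21].

**Lemma 9** *Let $X\subseteq Q$ have volume $V>0$, and let $1\le S\le k^{O(1)}$. There are a subset $X'\subseteq X$ of volume at least $V/2$ and convex sets $T_{\mathbf x}\subseteq\mathbf R^{n-1}$, piecewise constant in $\mathbf x$, such that*

(a) *$\operatorname{vol}T_{\mathbf x}=O((S\log k)^n/V)$ for every $\mathbf x\in X'$;*

(b) *$\operatorname{vol}\{\mathbf x\in X\cap h(z):\mathbf t\notin T_{\mathbf x}\}\le V/S$ for every $z=((1,\mathbf t),b)$ with $\mathbf t\in[0,1]^{n-1}$.*

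*Proof.* For a list $\mathcal H$ of such equations, initially empty, define
$$M_{\mathbf x}=k^{-2}\mathrm{Id}+\sum_{z\in\mathcal H:\ \mathbf x\in h(z)}\mathbf a^{\mathsf T}\mathbf a,\qquad T_{\mathbf x}=\{\mathbf t:(1,\mathbf t)M_{\mathbf x}^{-1}(1,\mathbf t)^{\mathsf T}\le1\}.$$
While some $z$ violates (b), append it to $\mathcal H$. Since
$$\det(M+\mathbf a^{\mathsf T}\mathbf a)=(1+\mathbf aM^{-1}\mathbf a^{\mathsf T})\det M,$$
each step raises the average of $\log_2\det M_{\mathbf x}$ over $X$ by at least $1/S$. Initially the determinant is $k^{-2n}$, and after $N$ steps it is at most $(1+nN)^n$. Thus $N\le nS\log_2(k^2(1+nN))$. The process therefore stops with $N=O(S\log k)$, and (b) holds.

Associate with the $j$th row of $k^{-1}\mathrm{Id}$ the slab $|x_j/k|\le w$, which contains $Q$. Together with $\mathcal H$ this gives $N+n$ rows, each with a slab. By the Cauchy–Binet formula, $\sqrt{\det M_{\mathbf x}}$ is at most the sum of $|\det|$ over all sets of $n$ rows whose slabs contain $\mathbf x$. The slabs of $n$ independent rows intersect in volume $(2w)^n/|\det|$. Consequently
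$$\int_X\sqrt{\det M_{\mathbf x}}\,d\mathbf x\le(2w)^n(N+n)^n.$$
By Markov's inequality, $\sqrt{\det M_{\mathbf x}}=O((S\log k)^n/V)$ on a subset $X'$ of volume at least $V/2$.

The ellipsoid $\{\mathbf a:\mathbf aM_{\mathbf x}^{-1}\mathbf a^{\mathsf T}\le1\}$ has volume $O(\sqrt{\det M_{\mathbf x}})$. It contains the cone with apex 0 and base $\{1\}\times T_{\mathbf x}$, whose volume is $\operatorname{vol}(T_{\mathbf x})/n$. This proves (a). ∎

**Runs and crowding.** Put
$$\kappa=\lceil k^{\eta/5}\rceil,\qquad J=\lceil5(n+1)/\eta\rceil,\qquad S=3Cs+\lceil4(n+1)\log_2k\rceil.$$
A *run* is a nonempty interval $(i,i']\subseteq[p]=\{1,\dots,p\}$ such that, for some $j\in\{1,\dots,J\}$, both $i$ and $i'$ are multiples of $\kappa^{j-1}$ and $i'-i\le\kappa^j$. Each $j$ gives at most $p\kappa^{2-j}$ runs, so
$$\sum_{I\text{ a run}}|I|\le Jp\kappa^2.\tag{2}$$
Every interval is a disjoint union of at most $2J$ runs. To obtain them, move its ends inward to multiples of $\kappa$, then of $\kappa^2$, and so on, until what remains is empty or a run. This terminates because $\kappa^J\ge p$.

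For a run $I$ let $\theta_I=k/(\kappa|I|)$. Say that $\mathbf x$ is *crowded* in $I$ if there are $m$ indices $i\in I$ with $\mathbf x\in h(z_i)$ whose points $\mathbf t_i$ have a convex hull of volume at most $\theta_I$. The constant $m$ is given by the next lemma.

**Lemma 10** *There is a constant $m>n$ such that, for every $\mathbf x\in Q$, the $P_{\mathbf x}$-probability that $\mathbf x$ is crowded in some run is $o(1)$.*

*Proof.* By (1), the event $\mathbf x\in h(z_i)$ has probability $2w/H$ and is independent of $\mathbf t_i$.

Suppose that $m$ uniform points have a convex hull of volume at most $\theta_I$, and choose $n$ of them that span a largest simplex. All barycentric coordinates of the other points lie in $[-1,1]$. These points therefore lie in a set of volume $O(\theta_I)$ determined by the chosen $n$. For fixed $m$, this has probability $O(\theta_I^{m-n})$.

So $\mathbf x$ is crowded in $I$ with probability
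$$O\big((|I|/k)^m\theta_I^{m-n}\big)=O\big((|I|/k)^n\kappa^{n-m}\big)=O(k^{n^2}\kappa^{n-m}).$$
There are at most $p^2\le k^{2n+2}$ runs, so a large constant $m$ suffices. ∎

**The tests.** Let $I$ be an interval and $c\le C$. An *entry vector* $u\in(\{0,1\}^s)^c$ lists the states in which cycles $1,\dots,c$ enter $I$. We allow any $u$, whether or not it occurs in an execution. Together with the equations in $I$, it determines an *exit vector*. It also determines the entry and exit vectors of every subinterval, for every $c'\le c$.

Let $\Lambda=4R^m$ and $B=\Lambda^{2J}$. For runs $I$ and $1\le c\le C$ we define three properties of $(\mathbf x,u,(z_i)_{i\in I})$ by induction on $|I|+c$. The vector $\mathbf x$ *reaches* $(I,c)$ if it is not crowded in $I$ and it passes every $(I',c')\ne(I,c)$ with $I'\subseteq I$ a run and $c'\le c$. With entry vector $u$, put
$$L_{I,c}(u,v,\mathbf x)=\frac{P_{\mathbf x}\big(\text{exit}=v,\ \mathbf x\text{ reaches }(I,c)\big)}{P_0(\text{exit}=v)}.$$
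Exits of probability zero are ignored, since $P_0$ and $P_{\mathbf x}$ have the same null sets. If $\mathbf x$ reaches $(I,c)$ and the exit vector is $v$, then $\mathbf x$ *passes* $(I,c)$ when $L_{I,c}(u,v,\mathbf x)\le\Lambda$, and *fails* it otherwise.

For any interval $K$, say that $\mathbf x$ is *clear* on $(K,c)$ if it passes every $(I,c')$ with $I\subseteq K$ a run and $c'\le c$. For every entry vector,
$$P_{\mathbf x}\big(\text{exit}=v,\ \mathbf x\text{ clear on }(K,c)\big)\le B\,P_0(\text{exit}=v).\tag{3}$$
Indeed, for a run this holds with $\Lambda$ in place of $B$, by the definition of passing. In general, split $K$ into at most $2J$ runs and fix the vectors at the cuts. The resulting events concern disjoint sets of equations. Multiply their bounds and sum over the vectors at the cuts. Inequality (3) is trivial when $K$ is empty or $c=0$.

If $\mathbf x$ reaches $(I,c)$, it is clear for $c$ cycles on $I$ without its last index. The last equation has density at most $R$. So (3) gives
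$$L_{I,c}\le RB.\tag{4}$$

**Lemma 11** *Fix a run $I$, a number $c\le C$, an entry vector $u$, and an exit vector $v$ with $P_0(\text{exit}=v)\ge2^{-S}$. Then*
$$\operatorname{vol}\{\mathbf x\in Q:L_{I,c}(u,v,\mathbf x)>\Lambda\}<\kappa^2S^n|I|/k.$$

*Proof.* Call this set $X$. Number the equations of $I$ as $z_1,\dots,z_\tau$, and suppose that $V=\operatorname{vol}X\ge\kappa^2S^n\tau/k$. Take $X'$ and $T_{\mathbf x}$ from Lemma 9. For small $\alpha$, part (a) gives $\operatorname{vol}T_{\mathbf x}\le\theta_I$ on $X'$.

For $\mathbf x\in X'$ define
$$g^*_{\mathbf x}(z)=g_{\mathbf x}(z)\mathbf 1\{\mathbf t\notin T_{\mathbf x}\},\qquad W_i=\prod_{l\le i}\big(1+g_{\mathbf x}(z_l)\big),\qquad W_i^*=\prod_{l\le i}\big(1+g^*_{\mathbf x}(z_l)\big).$$
Call $z_l$ *special* if $\mathbf x\in h(z_l)$ and $\mathbf t_l\in T_{\mathbf x}$. Only special equations contribute different factors to the two products.

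For $i<\tau$, let $G_i$ be the event that $\mathbf x$ is clear for $c$ cycles on the first $i$ indices and that fewer than $m$ of $z_1,\dots,z_i$ are special. Let $G_\tau$ be the event that $\mathbf x$ reaches $(I,c)$. Since $T_{\mathbf x}$ is convex, $m$ special equations would make $\mathbf x$ crowded. Hence $G_0\supseteq G_1\supseteq\dots\supseteq G_\tau$, and by (1)
$$R^{-m}W_i\le W_i^*\le2^mW_i\qquad\text{on }G_i.$$

Let $v_i$ be the vector of the $c$ states after $z_i$, and set
$$F_i(v_i,\mathbf x)=E_0[W_i^*\mathbf 1_{G_i}\mid v_i],\qquad Z_i=\frac1{\operatorname{vol}X'}\int_{X'}F_i(v_i,\mathbf x)\,d\mathbf x.$$
We have $Z_0=1$, and (3) gives $0\le F_i\le2^mB$ for $i<\tau$. Also $F_\tau(v,\mathbf x)\ge R^{-m}L_{I,c}(u,v,\mathbf x)>4$ on $X'$. Therefore
$$E_0e^{SZ_\tau}\ge2^{-S}e^{4S}>e^{3S}.\tag{5}$$

The vector $v_{i+1}$ is a function of $(v_i,z_{i+1})$, and $z_{i+1}$ is independent of the earlier equations. Using $G_{i+1}\subseteq G_i$, we obtain
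$$Z_{i+1}\le E_0[Z_i+\Delta\mid v_{i+1}],\qquad\text{where}\quad\Delta=\frac1{\operatorname{vol}X'}\int_{X'}F_i(v_i,\mathbf x)\,g^*_{\mathbf x}(z_{i+1})\,d\mathbf x.\tag{6}$$

Fix $v_i$ and take expectations over $z_{i+1}$. Integrating over $b$ gives $E_0\Delta=0$. Lemma 9(b) gives $|\Delta|=O(1/S)$. Write $\Delta=\Delta_1-\Delta_2$, where $\Delta_1$ is defined with $g_{\mathbf x}$ in place of $g^*_{\mathbf x}$. By Lemma 8,
$$E_0\Delta_1^2=O\big(1/(kV)\big).$$
For each $\mathbf x\in X'$, an equation is special with probability at most $2w\theta_I/H$, so $E_0|\Delta_2|=O(\theta_I/k)$.

Either $|\Delta|\le2|\Delta_1|$ or $|\Delta|\le2|\Delta_2|$. Thus $\Delta^2\le4\Delta_1^2+2|\Delta||\Delta_2|$, and
$$\tau S^2E_0\Delta^2=O\Big(\frac{\tau S^2}{kV}+\frac{\tau S\theta_I}{k}\Big)=O(S/\kappa).$$
As $S\Delta$ is bounded and has mean zero,
$$E_0e^{S\Delta}\le1+O(S^2E_0\Delta^2)\le e^{S/\tau}$$
for small $\alpha$. By (6) and Jensen's inequality, $E_0e^{SZ_{i+1}}\le e^{S/\tau}E_0e^{SZ_i}$. Hence $E_0e^{SZ_\tau}\le e^{2S}$, contradicting (5). ∎

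**Proof of (∗).** Consider the actual execution. Suppose that $\mathbf x$ is crowded in no run but is not clear on $([p],C)$. Among the pairs $(I,c)$ that it does not pass, minimize first $c$, then the right end of $I$, then $|I|$. Let $I_-$ and $I_+$ be the sets of indices before and after $I$. By minimality,
$$\mathbf x\text{ is clear on }(I_-,c),\quad\text{fails }(I,c),\quad\text{and is clear on }(I_+,c-1).\tag{7}$$

We bound the probability of (7) for a fixed pair $(I,c)$. Let the *transcript* $\pi=(u,v,e)$ consist of the entry and exit vectors of $I$ in the first $c$ cycles and the final states $e$ of the first $c-1$ cycles. By induction on the cycles, the execution has transcript $\pi$ exactly when the following three conditions hold:

- the equations in $I_-$ lead from (initial state, $e$) to $u$;
- those in $I$ lead from $u$ to $v$;
- those in $I_+$ lead from the first $c-1$ components of $v$ to $e$.

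These conditions are independent. For fixed $\pi$ and $\mathbf x$, the three parts of (7) concern the same three disjoint sets of equations. By (3) and (4),
$$P_{\mathbf x}\big(\pi\text{ and (7)}\big)\le RB^3\,P_0(\pi)\,\mathbf 1\{L_{I,c}(u,v,\mathbf x)>\Lambda\}.$$

There are at most $2^{3Cs}$ transcripts. Those whose middle condition has $P_0$-probability below $2^{-S}$ have total $P_0$-probability at most $k^{-4(n+1)}$. Lemma 11 applies to all the others. Averaging over $\mathbf x\in Q$, we find that (7) has probability
$$O\big(\kappa^2S^n|I|\,k^{-(n+1)}+k^{-4(n+1)}\big).$$
There are at most $p^2C\le k^{2n+2}$ pairs $(I,c)$. By (2) and $S=O(Cs\log k)$, the sum over all of them is
$$O\big(\kappa^4pCS^nk^{-(n+1)}\big)+o(1)=O(k^{-\eta/5}\log^nk)+o(1)=o(1).$$
Together with Lemma 10, this shows that $\mathbf x$ is clear on $([p],C)$ with probability $1-o(1)$.

Finally, let $e$ list the final states of all $C$ cycles. It determines the entry and exit vectors of $[p]$ and the output. By (3), $P_{\mathbf x}(e,\ \mathbf x\text{ clear})\le BP_0(e)$. Hence the probability that $\mathbf x$ is clear and within distance $D$ of the output is at most $B(2D/k)^n=o(1)$. This proves (∗) and Theorem 1. ∎

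### Proof of proposition 3

Fix the random string of the given procedure. Let $N=2^\ell$ be the least power of two with $N\ge2p^2/\delta$, and let $M\ge s^2$ be an integer chosen below.

**The simulation.** Give the items independent uniform labels $y_i\in\mathbf Z_N$, once and for all. For each cycle, draw a fresh uniform assignment $j:[p]\to[M]$ of the items to *piles* and fresh uniform shifts $r_1,\dots,r_M\in\mathbf Z_N$. Put $y_i'=y_i+r_{j(i)}$. Present the items in lexicographic order of $(j(i),y_i')$, breaking ties at random.

A procedure in fixed order can produce this sequence. Using its random string, it draws $p$ independent labels, sorts them, and assigns them to the input positions in increasing order. Since the input order is uniform, the items receive independent uniform labels. Piles are also assigned by position.

The labels are distinct except with probability at most $\delta/2$. When they are distinct, the required order within a pile is a cyclic rotation of its input order. The pile can then be read in two cycles, skipping all other items. The positions to be read depend only on the random string, so no additional storage is needed. Thus $C'=2MC$.

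Let $v$ be the state before a simulated cycle. We claim that the law of $(v,j,y')$ is within total variation distance $O(\ell s/\sqrt M)$ of the law in which $(j,y')$ is uniform and independent of $v$. Under the latter law, the next order is uniform and independent of $v$. The errors add over the $C$ cycles, so a suitable $M=O(C^2s^2\ell^2)$ proves the proposition.

**Reduction to binary labels.** Let $f_v(y)$ be the probability of state $v$ given the labels $y$. These are at most $2^s$ nonnegative functions with sum 1. For fixed $j$, let $\mathcal R$ average a function over all shifts that are constant on each pile. With norms taken under the uniform distribution, the claim amounts to
$$E_j\sum_v\|\mathcal Rf_v-Ef_v\|_1=O(\ell s/\sqrt M).\tag{8}$$

Let $\Gamma_h$ be the subgroup of $\mathbf Z_N$ of order $2^h$. Let $\mathcal E_h$ average over all shifts in $\Gamma_h^p$, and let $\mathcal R_h$ average over those that are constant on each pile. Since $\mathcal R\mathcal R_{h+1}=\mathcal R$,
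$$\mathcal R-\mathcal E_\ell=\sum_{h=0}^{\ell-1}\mathcal R\,(\mathcal R_{h+1}\mathcal E_h-\mathcal E_{h+1}).$$
On each coset of $\Gamma_{h+1}^p$, the functions $\mathcal E_hf_v$ are nonnegative functions on $\Gamma_{h+1}^p/\Gamma_h^p\cong\mathbf Z_2^p$ with sum 1. There $\mathcal R_{h+1}$ averages over flips of whole piles, and $\mathcal E_{h+1}$ takes the mean. As $\mathcal R$ is a contraction in $L^1$, it suffices to prove (8) for $N=2$ and an arbitrary family of this kind.

**Binary labels.** Let $\mu_v=Ef_v$, and discard the states with $\mu_v=0$. The operator $\mathcal R$ keeps the Fourier character of $U\subseteq[p]$ if $U$ meets every pile in an even number of items, and annihilates it otherwise. Let $\xi$ be the mean of $M$ independent uniform signs $\xi_1,\dots,\xi_M$. The character is kept with probability
$$E\prod_{i\in U}\xi_{j(i)}=E\,\xi^{|U|},$$
which is zero for odd $|U|$.

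Put $\nu=\max\{1/s,|\xi|\}\le1$. For even $|U|\ge2$ we have $\xi^{|U|}\le(s\xi)^2\nu^{|U|}$. The hypercontractive inequality [22, Chapter 9] states that
$$\sum_U\nu^{|U|}\hat f(U)^2\le\|f\|_{1+\nu}^2\qquad(0\le\nu\le1)$$
for every real function $f$ on $\mathbf Z_2^p$. Since $0\le f_v\le1$, it follows that
$$E_j\|\mathcal Rf_v-\mu_v\|_2^2\le E\big[(s\xi)^2\mu_v^{2/(1+\nu)}\big].$$
By concavity, $\sum_v\mu_v^{(1-\nu)/(1+\nu)}\le2^{2s\nu}\le4\cdot4^{s|\xi|}$. The Cauchy–Schwarz inequality now gives
$$\Big(E_j\sum_v\|\mathcal Rf_v-\mu_v\|_1\Big)^2\le\sum_v\frac{E_j\|\mathcal Rf_v-\mu_v\|_2^2}{\mu_v}\le4E\big[(s\xi)^24^{s|\xi|}\big]=O(s^2/M).$$
The last step uses $M\ge s^2$ and $\Pr(\sqrt M|\xi|>u)\le2e^{-u^2/2}$. This proves (8). ∎

### Proof of theorem 5

**Geometry.** By Cramer's rule, every admissible system has an optimal vector with coordinates bounded by $\alpha^{-O(1)}$. So the vertices of $\Sigma_0$ can be written with $O(\lambda)$ bits.

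An arrangement of $N\ge1$ hyperplanes inside a simplex can be refined, without new vertices, into $O(N^n)$ relatively open simplices. This is the bottom-vertex triangulation [23, Section 6.5], which we use in Algorithm 4. Bit lengths grow by a constant factor per level. Since $d$ is constant, they remain $O(\lambda)$.

**Sampling.** Call a set of equations a *range* if it consists of those fitted by some vector, or of those crossing some simplex. There are $\alpha^{-O(1)}$ equations with coefficients of the allowed size, and their boundary hyperplanes form an arrangement with $\alpha^{-O(1)}$ faces. A range is determined by the faces containing at most $n+1$ points. Hence there are $\alpha^{-O(1)}$ ranges.

Fix $0<\zeta<1/2$ with $(1+\zeta)/(1-\zeta)<\rho$. Each window is a uniform sample without replacement, to which Chernoff's bounds apply [24]. By a union bound, the following holds with probability $1-o(1)$. For every window among the first $\alpha^{-(n+3)}$ steps, of length $W$, and every range containing a fraction $\phi$ of the system,
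$$\big|\text{number of equations of the window in the range}-\phi W\big|\le\zeta\phi W+O(\lambda).\tag{9}$$
This covers all ranges at once, so equations may be reused in later cycles. Assume (9). The procedure stops with an arbitrary output if it exceeds its resources, and we show that this does not happen.

**Resources.** A simplex at depth $j$ is crossed by at most a fraction $r^{-j}$ of the equations. This is trivial for $j=0$. A part at depth $j+1$ is crossed by no equation of its parent's window, so (9) gives $\phi=O(r^{-(j+1)}/\lambda)\le r^{-(j+1)}$.

By (9) again, a call with $j<d$ stores $O(r\lambda^2)$ equations, and a call with $j=d$ stores $O(\sigma\lambda^2)$. Since $r^n\le\alpha^{-\eta/2}$, the total storage is $(\sigma+r^n)\lambda^{O(1)}\le s$ bits.

There are $(\sigma\alpha)^{-n}\lambda^{O(1)}$ calls, and each reads at most $\lceil\lambda^2/\alpha\rceil\le p$ equations. Skipping the ends of cycles at most doubles the number of steps. That number is therefore at most
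$$\alpha^{-(n+1)}\sigma^{-n}\lambda^{O(1)}=\max\{\alpha^{-(n+1)}s^{-n},\ \alpha^{-1}\}\,\alpha^{-\eta/2}\lambda^{O(1)}.$$
This is less than both $pC$ and $\alpha^{-(n+3)}$.

**Quality.** Let $\phi^*\ge\alpha$ be the optimal fraction and $W=\lceil\lambda^2/\alpha\rceil$. The simplices at depth $d$ partition $\Sigma_0$, so one of them contains an optimal vector. By (9), it produces a score of at least $(1-\zeta)\phi^*W-O(\lambda)$.

A score never exceeds the number of equations of its window that its vector fits. If the output fits a fraction $\phi$ of the system, its score is thus at most $(1+\zeta)\phi W+O(\lambda)$. Since $\phi^*W\ge\lambda^2$,
$$\phi\ge\Big(\frac{1-\zeta}{1+\zeta}-o(1)\Big)\phi^*\ge\phi^*/\rho.\qquad∎$$
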